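# Domains of attraction of the random vector $(X,X^2,\dots,X^k)$ when $k$ grows with the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sample moments can be jointly asymptotically normal. Let $X>0$ have density $f$ and local tail index $\alpha(x)=-1-xf'(x)/f(x)$. Let $nP(X>a_n)=1$ and put

$$\kappa_n=\frac1{2\pi}\int_0^{a_n}\frac{\alpha_+(x)}{\sqrt{x(a_n-x)}}\,dx .$$

We work in a nonparametric class that contains the gamma, Weibull and lognormal laws. We prove that the first $k=k(n)$ sample moments are asymptotically normal in total variation, under some affine normalization, if and only if $k\le\kappa_n+o(\sqrt{\kappa_n})$. Normalization by the true mean and covariance works if and only if, with probability tending to one, the random matrix of size $k+1$ with weight $f$ has no eigenvalue above $a_n$. We also give an asymptotically exact formula for the Hellinger distance. For gamma and normal samples the critical orders are $\frac14\log n$ and $\frac12\log n$, and the transition is described by the Tracy–Widom law.

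**Keywords and Phrases**

Domains of attraction, sample moments, growing dimension, total variation, Christoffel function, Tracy–Widom law

# 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. positive random variables with density $f$ and tail $\overline F(x)=P(X>x)$, and write

$$M(n,k)=\Big(\sum_{i=1}^nX_i,\ \sum_{i=1}^nX_i^2,\ \dots,\ \sum_{i=1}^nX_i^k\Big).$$

The sample variance, the sample coefficient of variation, sample cumulants and moment estimators are all functions of this vector. Omey [19] found the domains of attraction for $k=2$ and deduced the limit laws of several such statistics. Real variables are treated in [20]. In the normal case the top power decides: $(X,X^2)$ is attracted to a normal law exactly when $X^2$ is. The study of $(X,X^2,\dots,X^k)$ is proposed at the end of [19].

If $\overline F(x)\sim cx^{-\alpha}$, normal attraction holds precisely for $k\le\alpha/2$. If all moments are finite, it holds for every fixed $k$. The search for best possible conditions then becomes the question of how fast $k=k(n)$ may grow. To answer it we define

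$$w(x)=xf(x),\qquad \alpha(x)=-\frac{xw'(x)}{w(x)},\qquad \kappa(t)=\frac1{2\pi}\int_0^t\frac{\alpha_+(x)}{\sqrt{x(t-x)}}\,dx, \tag{1}$$

where $\alpha_+=\max(\alpha,0)$. We set $\kappa_n=\kappa(a_n)$, where $n\overline F(a_n)=1$. Thus $\kappa_n$ is half the arcsine average of the local tail index over the range of the sample. For a Pareto law it tends to $\alpha/2$.

Under condition (T) of Section 2.1 we prove the following results.

- The law of $M(n,k)$ is asymptotically normal in total variation, with some mean and covariance, **if and only if $k\le\kappa_n+o(\sqrt{\kappa_n})$**. Beyond this range a single linear combination of the moments already fails to be asymptotically normal (Theorem 7).
- Let $\nu$ count the eigenvalues above $a_n$ in the unitary ensemble of size $k+1$ with weight $f$. The Hellinger affinity between $M(n,k)$ and the normal law with the *same* mean and covariance is $P(\nu=0)^{1/4}(E2^{-\nu})^{-1/2}+o(1)$, uniformly in $k$ (Theorem 8).
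- For gamma and normal samples this affinity falls from 1 to 0 in a window of width $(\log n)^{1/3}$. Its limiting profile is given by Fredholm determinants of the Airy kernel (Theorem 10).

Approximation in total variation applies to all measurable functions of the moments at once. The results also show that the top power no longer decides. For an exponential sample each moment separately stays normal up to order about $\frac12\log n$, but joint normality ends at $\frac14\log n$.

Kagan and Nagaev [14] asked how many moments can be estimated consistently. Limit laws for one power sum of growing order are due to Ben Arous, Bogachev and Molchanov [4] and Janßen [12]; see also [1]. For vectors of growing dimension there are general normal approximations [5], [22], including the recent bounds over convex sets with absolute constants [17], [27]. These are sufficient conditions, and bounds over convex sets do not control total variation. Applied directly to a normal sample, the third-moment bounds stop at $k\approx\log n/(3\log2)$, by the norm asymptotics in [15]. Total variation limits for a growing number of power sums of the eigenvalues of a random unitary matrix are proved in [13]. We know of no earlier necessary and sufficient condition for joint normality of a growing number of moments of an unbounded variable.

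Our tools have well-known sources. The function $\kappa$ is the inverse of a Mhaskar–Rakhmanov–Saff number. Section 3.2 uses methods of weighted potential theory [16], [25] and the representation of equilibrium measures in [8]. Lemmas 2 and 3 combine Lindeberg's method with integration by parts and splitting, as in [2], [18].

Section 2 collects preliminaries, Section 3 contains the main theorems, and Section 4 applies them to standard distributions. Some comments on their scope are in Section 5.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute in Section 3.1 and may depend on $f$ elsewhere. We write $g\in RV(\beta)$ if $g(ty)/g(t)\to y^\beta$ as $t\to\infty$ for every $y>0$; see [6].

# 2 Preliminaries

## 2.1 The local tail index

Unless stated otherwise we make the following assumption.

**Condition (T).** *The density $f$ is positive and $C^2$ on $(0,\infty)$, and $\alpha$ is nondecreasing. As $x\to\infty$ we have $\alpha(x)\to\infty$ and $x\alpha'(x)=O(\alpha(x))$. As $x\to0$ we have $\alpha(x)=O(|\log x|)$.*

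Monotonicity of $\alpha$ says that the density $w(e^s)$ of $\log X$ is log-concave. All moments of $X$ are finite, $f$ is unimodal, and $\alpha<0$ near $0$. We fix $x_0>0$ with $\alpha(x_0)=0$, so that $w$ is largest at $x_0$.

Let $t$ be large and put $H=\alpha(t)$. Then $|\alpha(te^s)-H|\le CH|s|$ for $|s|\le1$. Integrating $\alpha$ and using its monotonicity gives

$$w(te^s)=w(t)e^{-Hs+O(Hs^2)}\quad(|s|\le1),\qquad w(t)\le e^{-cH},\qquad \overline F(t)\sim w(t)/H. \tag{2}$$

The substitution $x=ts$ in (1) gives

$$cH\le\kappa(t)\le H/2,\qquad 0\le t\kappa'(t)\le CH. \tag{3}$$

The function $\kappa$ is continuous and nondecreasing, and it vanishes on $[0,x_0]$. The condition at the origin gives

$$f(x)\ge\exp(-C\log^2x),\qquad 0<x\le1/2. \tag{4}$$

## 2.2 Polynomials and normal laws

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$. Let $r\in\mathcal P_k$, and let $I\subset I^*$ be intervals with $|I^*|\le(1+2k^{-2})|I|$. The inequalities of Nikolskii, Markov and Chebyshev [7] state that

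$$\sup_Ir^2\le\frac{(k+1)^2}{|I|}\int_Ir^2,\qquad \sup_I|r'|\le\frac{2k^2}{|I|}\sup_I|r|,\qquad \sup_{I^*}|r|\le C\sup_I|r|. \tag{5}$$

We write $d$ for total variation distance and $\mathcal A(P_1,P_2)=\int\sqrt{dP_1\,dP_2}$ for the Hellinger affinity. Both are invariant under invertible affine maps, and passing to marginals cannot decrease $\mathcal A$. Moreover,

$$1-\mathcal A\le d\le\sqrt{1-\mathcal A^2},\qquad |\mathcal A(P_1,P_2)-\mathcal A(P_1',P_2)|\le\sqrt{2d(P_1,P_1')}. \tag{6}$$

A *test function* is a smooth $\phi$ with bounded derivatives and $|\phi|\le1$. Such functions suffice to compute $d$. Let $\|\cdot\|$ be the Hilbert–Schmidt norm. If $G\sim N(0,B)$ with $B$ positive definite, then, with absolute constants,

$$|E\,\partial_\xi^3\phi(y+G)|\le C(\xi^TB^{-1}\xi)^{3/2}, \tag{7}$$

$$d\big(N(b,B'),N(0,B)\big)\le C\big(|B^{-1/2}b|+\|B^{-1/2}B'B^{-1/2}-\mathrm{Id}\|\big). \tag{8}$$

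The first bound follows by integration by parts, and the second from Pinsker's inequality; see also [10].

## 2.3 Gram forms and the unitary ensemble

For $0<t\le\infty$ define

$$\Sigma_t(r)=E[r(X)^2;X\le t],\qquad K_t(x)=\sup_{r\in\mathcal P_k\setminus\{0\}}\frac{r(x)^2}{\Sigma_t(r)}.$$

Then $K_t(x)=K_t(x,x)$, where $K_t(x,y)$ is the reproducing kernel of $(\mathcal P_k,\Sigma_t)$. By $N(0,\Sigma_t)$ we mean the law of the centred normal linear functional whose value at $r$ has variance $\Sigma_t(r)$.

The *unitary ensemble of size $k+1$ with weight $f$* has eigenvalue density proportional to

$$\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^{k+1}f(x_i).$$

Let $\nu(t)$ be the number of eigenvalues above $t$. We recall the standard formulas [11, Chapters 5 and 9]

$$Ez^{\nu(t)}=\frac{\det((1-z)\Sigma_t+z\Sigma_\infty)}{\det\Sigma_\infty},\qquad E\nu(t)=\int_t^\infty K_\infty(x)f(x)\,dx. \tag{9}$$

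Put

$$D(t)=P(\nu(t)=0)=\frac{\det\Sigma_t}{\det\Sigma_\infty},\qquad \rho(t)=\frac{d\log D(t)}{d\log t}=w(t)K_t(t). \tag{10}$$

Let $\theta_1\ge\dots\ge\theta_{k+1}\ge0$ be the eigenvalues of $\Sigma_\infty-\Sigma_t$ relative to $\Sigma_t$. Then $D(t)=\prod(1+\theta_i)^{-1}$. A Gaussian integral together with (9) gives

$$\mathcal A\big(N(0,\Sigma_t),N(0,\Sigma_\infty)\big)=\prod_i\frac{(1+\theta_i)^{1/4}}{(1+\theta_i/2)^{1/2}}=\frac{P(\nu(t)=0)^{1/4}}{(E2^{-\nu(t)})^{1/2}}. \tag{11}$$

The next result rests on the log-concavity of ordered eigenvalues, which is studied in [3].

**Proposition 1** *(i) The function $\rho$ is nonincreasing.*

*(ii) We have $\sum\theta_i\le C\theta_1$. Consequently, along any sequence of pairs $(k,t)$, the quantity (11) tends to 1 if and only if $D(t)\to1$, and it tends to 0 if and only if $D(t)\to0$.*

**Proof.** (i) The function $\log(e^a-e^b)$ is concave on $\{a>b\}$. Hence the ordered logarithms of the eigenvalues have a log-concave density. By Prékopa's theorem [23], marginals of log-concave functions are log-concave. It follows that $\log D(e^s)$ is concave in $s$.

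(ii) We have

$$\sum\theta_i=\int_t^\infty K_t(x)f(x)\,dx,\qquad \sum\theta_i^2=\int_t^\infty\!\!\int_t^\infty K_t(x,y)^2f(x)f(y)\,dx\,dy.$$

Let $p$ be the orthogonal polynomial of degree $k+1$ for the weight $f$ on $[0,t]$, and let $z_i\in(0,t)$ be its zeros. By Gauss quadrature the polynomials $p(x)/(x-z_i)$ form an orthogonal basis of $\mathcal P_k$. Thus

$$K_t(x,y)=p(x)p(y)\sum_i\frac{c_i}{(x-z_i)(y-z_i)},\qquad c_i>0.$$

For $t<x<y$ every ratio $(y-z_i)/(x-z_i)$ lies between $y/x$ and $(y-t)/(x-t)$. Therefore

$$\frac{K_t(x,y)^2}{K_t(x)K_t(y)}\ge\frac{1-t/x}{1-t/y}\ge\frac{\log(x/t)}{\log(y/t)}. \tag{12}$$

Up to a constant factor,

$$K_t(x)=\int_{[0,t]^k}\prod_i(x-x_i)^2\prod_{i<j}(x_i-x_j)^2\prod_if(x_i)\,dx_i.$$

Give $(t,\infty)$ the probability density proportional to $K_t(x)f(x)$. By Prékopa's theorem, $s=\log(x/t)$ then has a log-concave density on $(0,\infty)$, so $Es^2\le2(Es)^2$. The Paley–Zygmund and Markov inequalities give $P(\frac12Es\le s\le16Es)\ge\frac1{16}$. With (12) this yields $\sum\theta_i^2\ge c(\sum\theta_i)^2$, and hence $\sum\theta_i\le C\theta_1$.

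Finally, each factor in (11) is at most 1. So (11) lies between $D(t)^{1/4}$ and $(1+\theta_1)^{1/4}(1+\theta_1/2)^{-1/2}$. Since $D(t)\ge e^{-C\theta_1}$, both equivalences follow. ∎

# 3 The case where $\mathbf X=(X,X^2,\dots,X^k)$

We first bound the distance to a normal law in terms of $\rho$. We then find the order of $\rho$, and deduce the two main theorems.

## 3.1 Normal approximation

Condition (T) is not needed in this subsection. Let $L=(L_1,\dots,L_k)$ be the Legendre polynomials of degrees $1,\dots,k$, orthonormal for the uniform probability law on $[-1,1]$. On this interval $|L|\le2k$, and (5) gives $|L'|\le2k^3$ and $|L''|\le2k^5$. Let $Z$ be standard normal in $\mathbb R^k$.

**Lemma 2** *Let $Y_1,\dots,Y_m$ be independent and uniform on $[-1,1]$, and let $W=m^{-1/2}\sum L(Y_i)$. Then $d(W,Z)\le Ck^6/\sqrt m$.*

**Proof.** Put $\Lambda(y)=\int_y^1L(s)\,ds$. Then $\Lambda(\pm1)=0$, and $|\Lambda|\le2$ by Bessel's inequality. On smooth functions of the sample define

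$$\nabla_l=m^{-1/2}\sum_i\Lambda_l(y_i)\frac{\partial}{\partial y_i}.$$

Integration by parts gives $E\nabla_lh=E[W_lh]$. The matrix $\Gamma=(\nabla_lW_j)_{l,j}=m^{-1}\sum\Lambda(Y_i)L'(Y_i)^T$ satisfies

$$E\Gamma=\mathrm{Id},\qquad E\|\Gamma-\mathrm{Id}\|^2\le Ck^6/m,\qquad \|\nabla_l\Gamma\|\le Ck^5/\sqrt m.$$

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-\mathrm{Id}\|$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. Put $B=\chi\Gamma^{-1}$. Then

$$\|\chi\,\mathrm{Id}-B\|_{op}\le2\|\Gamma-\mathrm{Id}\|,\qquad \|\nabla_lB\|_{op}\le C\|\nabla_l\Gamma\|.$$

For a test function $\phi$, let $\Psi=\int_0^\infty\operatorname{grad}(P_s\phi)\,ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. We have $|\Psi|\le\int_0^\infty(e^{2s}-1)^{-1/2}ds\le2$ and

$$\phi(y)-E\phi(Z)=y\cdot\Psi(y)-\operatorname{div}\Psi(y).$$

Since $\chi\operatorname{div}\Psi(W)=\sum_{j,l}B_{jl}\nabla_l(\Psi_j(W))$, integration by parts yields

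$$E[\chi(\phi(W)-E\phi(Z))]=E[\Psi(W)\cdot(\chi\,\mathrm{Id}-B)W]+\sum_{j,l}E[\Psi_j(W)\nabla_lB_{jl}].$$

As $E|W|^2=k$, the two terms are bounded in absolute value by $Ck^{7/2}/\sqrt m$ and $Ck^6/\sqrt m$. Also $E(1-\chi)\le4E\|\Gamma-\mathrm{Id}\|\le Ck^3/\sqrt m$. ∎

**Lemma 3** *Let $I\subset I^*$ be as in (5). Suppose that $Y$ takes values in $I^*$ and that its law dominates $\eta$ times the uniform law on $I$. Then the first $k$ power sums of $n$ independent copies of $Y$ are within distance $Ck^6/\sqrt{n\eta}$ of the normal law with the same mean and covariance.*

**Proof.** We may assume that $I=[-1,1]$ and that $n\eta/k^{12}$ is large. It suffices to treat a sum of $n$ copies of $\xi=L(Y)-EL(Y)$. By (5), $|\xi|\le Ck$. The covariance $B$ of $\xi$ satisfies $B\ge\eta\,\mathrm{Id}$. Put $m=\lceil n\eta/8\rceil$.

We claim that for every $n'$, with all terms independent,

$$d\big(\sqrt mZ+\xi_1+\dots+\xi_{n'},\ N(0,m\,\mathrm{Id}+n'B)\big)\le Ck^{5/2}/\sqrt m. \tag{13}$$

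Replace the summands one at a time by normal vectors with covariance $B$. After $i$ replacements the normal part has covariance $m\,\mathrm{Id}+iB$. Use an eigenbasis of $B$, with eigenvalues $\sigma_j^2\le Ck^2$. The $j$th coordinate of either kind of summand has third absolute moment at most $Ck\sigma_j^2$. By Taylor's formula, (7) and Hölder's inequality, the next replacement costs at most

$$Ck^{3/2}\sum_{j=1}^k\sigma_j^2(m+i\sigma_j^2)^{-3/2}.$$

For each $j$ we have $\sum_{i\ge0}\sigma_j^2(m+i\sigma_j^2)^{-3/2}\le C/\sqrt m$. This proves (13).

Now split the sum into independent blocks $S_1,S_2$ of at least $n/3$ terms each. Let $G_1,G_2$ be independent centred normal vectors with the same covariances. Each observation can be generated by drawing from the uniform law with probability $\eta$, and from a residual law otherwise. Outside an event of probability $C/(n\eta)$, the first block contains at least $m$ uniform draws. By Lemma 2, $S_1$ is therefore within $Ck^6/\sqrt m$ of a vector $V+\sqrt mZ$, with $V$ independent of $Z$.

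By (13) it follows that $d(S_1+S_2,S_1+G_2)\le Ck^6/\sqrt m$. The covariance of $G_2$ is at least $m\,\mathrm{Id}$, so a second use of (13) replaces $S_1$ by $G_1$. ∎

Lemma 3 cannot reach the largest observations. We replace those by normal terms in increasing order of size, so that each replacement is smoothed by all the earlier ones.

For use in Section 4.2 we also allow symmetric $X$. In that case $f$ and $\overline F$ refer to $|X|$, and $\Sigma_t(r)=E[r(X)^2;|X|\le t]$. We still put $D(t)=\det\Sigma_t/\det\Sigma_\infty$. The formula for $\rho$ in (10) remains valid, because $K_t(t)=K_t(-t)$.

**Proposition 4** *Let $X$ be positive or symmetric, with all moments finite and with $f$ positive and continuous. Let $0<u<v<\infty$ and $q=\overline F(u)\le\frac12$. Suppose that the law of $X$ given $|X|\le u$ satisfies the hypothesis of Lemma 3. On the $k$-dimensional space*

$$\mathcal V=\{r\in\mathcal P_k:E[r(X);|X|\le u]=0\}$$

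*define the random functional*

$$S(r)=n^{-1/2}\sum_{i=1}^n\big(r(X_i)-E[r(X);|X|\le v]\big).$$

*Then $S$ is an invertible affine image of $M(n,k)$, and*

$$d\big(S,N(0,\Sigma_v|_{\mathcal V})\big)\le C\Big(\frac{k^6}{\sqrt{n\eta}}+q\sqrt k+n\overline F(v)+\int_u^v\frac{\rho(t)^{3/2}}{\sqrt{nw(t)}}\,\frac{dt}t\Big). \tag{14}$$

**Proof.** The first assertion holds because $\mathcal P_k$ is the direct sum of $\mathcal V$ and the constants. All forms below are restricted to $\mathcal V$.

Let $l$ be the number of observations with $|X_i|>u$. Then $P(l>n/2)\le2q$. Condition on $l\le n/2$ and on those observations. By Lemma 3, the sum of $n^{-1/2}r(X_i)$ over the other observations is within $Ck^6/\sqrt{n\eta}$ of

$$N\Big(0,\frac{n-l}{n(1-q)}\Sigma_u\Big).$$

By (8) this law is within $C\sqrt k\,|l/n-q|$ of $N(0,\Sigma_u)$, and $E|l/n-q|\le2q$.

Replacing the binomial variable $l$ by a Poisson variable of mean $nq$ costs at most $q$. Deleting the points with $|x|>v$ costs at most $n\overline F(v)$. Up to the first three terms in (14), we may therefore replace $S$ by $Y_u$, where

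$$Y_t=G_t+\int_{t<|x|\le v}\xi_x\,\widetilde\Pi(dx),\qquad \xi_x(r)=n^{-1/2}r(x).$$

Here $G_t\sim N(0,\Sigma_t)$, and $\widetilde\Pi$ is an independent compensated Poisson process whose intensity is $n$ times the law of $X$. Note that $Y_v\sim N(0,\Sigma_v)$.

For a test function $\phi$ we have

$$\frac d{dt}E\phi(Y_t)=-nf(t)\,E\Big[\phi(Y_t+\xi_t)-\phi(Y_t)-\partial_{\xi_t}\phi(Y_t)-\tfrac12\partial_{\xi_t}^2\phi(Y_t)\Big].$$

In the symmetric case the right side is averaged over $\xi_t$ and $\xi_{-t}$. By Taylor's formula and (7), its absolute value is at most

$$Cnf(t)\Big(\frac{K_t(t)}n\Big)^{3/2}=\frac{C\rho(t)^{3/2}}{t\sqrt{nw(t)}}.$$

Integration over $[u,v]$ gives (14). ∎

## 3.2 The order of $\rho(t)$

We return to positive $X$ satisfying (T). In this subsection $t$ is large, and

$$H=\alpha(t),\qquad \ell=H^{-2/3},\qquad \Delta(t)=\kappa(t)^{1/3}\log^3\kappa(t).$$

By (3), $\Delta(t)\sqrt\ell$ is of order $\log^3H$.

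Let $\omega_s$ be the arcsine law on $[0,s]$, and let

$$g_s(z)=\int\log|z-y|\,d\omega_s(y)-\log(s/4)$$

be the Green function of $\mathbb C\setminus[0,s]$. It is nonnegative and vanishes on $[0,s]$. Off that interval it is locally the real part of a primitive of $(z(z-s))^{-1/2}$. For $x>s$ it equals $\operatorname{arccosh}(2x/s-1)$. Put

$$Q(x)=\int_0^x\alpha_+(y)\frac{dy}y,\qquad U_t(z)=\int_0^tg_s(z)\,d\kappa(s).$$

Then $w(x)\le w(x_0)e^{-Q(x)}$, with equality for $x\ge x_0$.

**Lemma 5** *(i) We have $2U_t=Q$ on $[0,t]$ and $2U_t\le Q$ on $[t,\infty)$.*

*(ii) For complex $z$ with $|z-1|\le\ell$ we have $2U_t(tz)=Q(t)+H\log|z|+O(1)$.*

*(iii) If $k\le H$ and $r\in\mathcal P_k$, then for all complex $z$,*

$$|r(z)|^2\le e^{C\log^2H}\,\Sigma_t(r)\exp\{2U_t(z)+2(k-\kappa(t))g_t(z)\}.$$

*(iv) There is a polynomial $r_0$ of degree $\lceil\kappa(t)\rceil$ such that $r_0^2w\le H^C$ on $(0,t]$ and $r_0^2w\ge c$ on $[t,t(1+\ell)]$.*

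**Proof.** (i) Integration by parts and Fubini's theorem give

$$2\int_0^xg_s(x)\,d\kappa(s)=2\int_0^x\kappa(s)\sqrt{\frac x{x-s}}\,\frac{ds}s=\frac1\pi\int_0^x\alpha_+(y)\sqrt{\frac xy}\int_y^x\frac{ds}{s\sqrt{(s-y)(x-s)}}\,dy.$$

The inner integral equals $\pi/\sqrt{xy}$, so the whole expression equals $Q(x)$. Since $g_s(x)=0$ for $s\ge x$, both assertions follow.

(ii) The values $s\in[t(1-2\ell),t]$ contribute $O(H\ell\cdot\sqrt\ell)=O(1)$ to $U_t(tz)$. The remaining contribution is the real part of a function that is analytic on $|z-1|\le\ell$ and real on the real axis. By (3), the second derivative of this function is bounded by

$$C\int_0^{t(1-2\ell)}(1-s/t)^{-3/2}\,d\kappa(s)\le CH\ell^{-1/2}.$$

As $H\ell^{3/2}=1$, it follows that $2U_t(tz)$ is an affine function of $\operatorname{Re}z$ up to $O(1)$. The same is true of $Q(t)+H\log|z|$. By (i) and (2), the two functions agree up to $O(1)$ on $[1-\ell,1]$. They therefore agree up to $O(1)$ on the disc.

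(iii) We first show that

$$r(x)^2e^{-Q(x)}\le e^{C\log^2H}\,\Sigma_t(r),\qquad 0\le x\le t. \tag{15}$$

For $x\ge2x_0$, apply the first inequality in (5) on $[x/2,x]$, where $f\ge w(x)/x$. For $x\le2x_0$, apply the first and third inequalities with $I=[2x_0H^{-2},2x_0]$ and $I^*=[0,2x_0]$, and use (4).

The function $\log|r|-U_t-(k-\kappa(t))g_t$ is subharmonic off $[0,t]$ and bounded above at infinity. The maximum principle, (i) and (15) prove (iii).

(iv) Let $k_0=\lceil\kappa(t)\rceil$ and

$$\sigma=\int_0^t\omega_s\,d\kappa(s)+(k_0-\kappa(t))\,\omega_t.$$

This measure has mass $k_0$ and no atoms. For a suitable constant $c_0$,

$$V(x):=c_0+\int\log|x-y|\,d\sigma(y)=U_t(x)+(k_0-\kappa(t))g_t(x).$$

Choose $y_i$ with $\sigma[0,y_i]=i$ for $0\le i<k_0$, and set $r_0(x)=e^{c_0}\prod(x-y_i)$. The function $R(y)=\#\{i:y_i\le y\}-\sigma[0,y]$ takes values in $[0,1]$, and $R(t)=0$. For absolutely continuous $h$ we thus have

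$$\sum_ih(y_i)-\int h\,d\sigma=-\int_0^tR(y)h'(y)\,dy. \tag{16}$$

For $x>t$ take $h(y)=\log(x-y)$. This gives $\log|r_0(x)|\ge V(x)\ge U_t(x)$. The lower bound on $r_0^2w$ now follows from (ii) and (2).

For $0<x\le t$ take $h(y)=\log\max(|x-y|,xH^{-2})$. The total decrease of $h$ is $2\log H$, so (16) is at most $2\log H$. For $\delta\le\frac12$, every $\omega_s$ gives mass at most $C\sqrt\delta$ to $\{y:|x-y|<\delta x\}$. Hence

$$\int\big(h(y)-\log|x-y|\big)\,d\sigma(y)\le Ck_0\int_0^{H^{-2}}\delta^{-1/2}\,d\delta\le C.$$

We conclude that $\log|r_0(x)|\le V(x)+2\log H+C$. Since $V=Q/2$ on $[0,t]$, this is the upper bound. ∎

**Proposition 6** *Let $1\le k\le H$ and $j=k-\kappa(t)$. The following hold uniformly in $k$ as $t\to\infty$.*

*(i) If $j\le-\Delta(t)$, then $D(t)\to1$.*

*(ii) We have $\rho(t)\le C\max(j,\Delta(t))^2$.*

*(iii) If $j\ge\Delta(t)$, then $\rho(t)\ge cj^2$ and $D(t)\to0$.*

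**Proof.** Write $\Delta=\Delta(t)$.

(i) Put $t'=t(1-\ell)$. By (3), $\kappa(t')-k\ge\Delta/2$. For $x\ge t$ we have $g_{t'}(x)\ge\sqrt\ell+\log(x/t)$. Lemma 5(i) and (iii), applied at $t'$, give

$$K_\infty(x)w(x)\le\exp\big(C\log^2H-\Delta\sqrt\ell\big)(x/t)^{-\Delta},\qquad x\ge t.$$

By (9), $1-D(t)\le E\nu(t)\to0$.

(ii) Let $J=\max(j,\Delta)$, and let $r\in\mathcal P_k$ satisfy $\Sigma_t(r)=1$. The function

$$\varphi(z)=\sqrt{w(t)}\,r(tz)\,z^{-H/2}$$

is analytic on $|z-1|\le\ell$. On this disc $g_t(tz)\le C\sqrt\ell$. Since $J\sqrt\ell\ge c\log^3H$, Lemma 5(ii) and (iii) give $|\varphi|\le e^{CJ\sqrt\ell}$ there. By (2) we also have $\int_{1-\ell/2}^1\varphi^2\le C$.

By Cauchy's estimates, a Taylor polynomial of $\varphi$ at 1 of degree at most $CJ\sqrt\ell$ differs from $\varphi$ by at most 1 on $[1-\ell/2,1]$. Apply the first inequality in (5) to this polynomial. We obtain

$$w(t)r(t)^2=\varphi(1)^2\le C(J\sqrt\ell)^2/\ell=CJ^2.$$

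Taking the supremum over $r$ proves (ii).

(iii) Let $m=\lceil2/\sqrt\ell\rceil$ and $e_0=\lfloor(j-2)/m\rfloor$. Then $e_0\ge cj\sqrt\ell\ge c\log^3H$. With $T_m$ the Chebyshev polynomial, consider the polynomials

$$r(x)=\frac xt\,r_0(x)\,p\big(T_m(2x/t-1)\big),\qquad p\in\mathcal P_{e_0}.$$

They form a subspace of $\mathcal P_k$ of dimension $e_0+1$.

Put $t'=t(1+\ell)$. On $[0,t]$ the function $T_m(2x/t-1)$ takes values in $[-1,1]$. On $[t,t']$ it increases from 1 to $\cosh(4+o(1))>9$, with derivative at most $Cm^2/t$. By Lemma 5(iv) and (5),

$$\Sigma_t(r)\le H^C\int_{-1}^1p^2,\qquad \Sigma_{t'}(r)\ge H^{-C}\int_1^9p^2.$$

The determinant of the form $\int_Ip^2$ on $\mathcal P_{e_0}$ is proportional to $|I|^{(e_0+1)^2}$. On our subspace the determinant of $\Sigma_{t'}$ relative to $\Sigma_t$ is therefore at least

$$\big(4^{e_0+1}H^{-C}\big)^{e_0+1}\ge2^{e_0^2}.$$

On $\mathcal P_k$ all eigenvalues of $\Sigma_{t'}$ relative to $\Sigma_t$ are at least 1. The min–max principle now gives $D(t')/D(t)\ge2^{e_0^2}$. In particular $D(t)\to0$. By Proposition 1(i),

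$$\ell\rho(t)\ge\log\frac{D(t')}{D(t)}\ge cj^2\ell.$$

This completes the proof. ∎

## 3.3 The domain of attraction of the normal law

**Theorem 7** *Suppose that (T) holds, and let $k=k(n)\ge1$. The following are equivalent.*

*(i) There are normal laws $\gamma_n$ on $\mathbb R^k$ such that $d(M(n,k),\gamma_n)\to0$.*

*(ii) For every sequence of nonconstant polynomials $r_n\in\mathcal P_k$ there are constants $c_n$ and $s_n>0$ such that*

$$\frac{\sum_{i=1}^nr_n(X_i)-c_n}{s_n}\overset{d}{\Longrightarrow}N(0,1).$$

*(iii) $\displaystyle\limsup_{n\to\infty}\frac{k-\kappa_n}{\sqrt{\kappa_n}}\le0$.*

**Proof.** Let $H=\alpha(a_n)$. By (2) and (3), $\kappa_n$ is of order $H$, $nw(a_n)\sim H$, and $n\ge e^{cH}$.

(iii) ⇒ (i). Put

$$J=\max(k-\kappa_n,\Delta(a_n)),\qquad \varepsilon=J^2/H.$$

Then $\varepsilon\to0$ and $\varepsilon\ge cH^{-1/3}$. Choose $u<a_n<v$ such that

$$n\overline F(u)=H^{12},\qquad n\overline F(v)=\varepsilon.$$

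By (2), $\log(v/u)=O(H^{-1}\log H)$. Uniformly for $t\in[u,v]$ we therefore have $\alpha(t)\sim H$, $w(t)\sim H\overline F(t)$ and $\kappa(t)=\kappa_n+O(\log H)$. Since $k\le(\frac12+o(1))H$, Proposition 6(ii) gives

$$\rho(t)\le CJ^2,\qquad u\le t\le v. \tag{17}$$

By (2) and (4), $f(H^{-2})\ge f(u)$ for large $n$. Unimodality then gives $f\ge f(u)$ on $I=[uH^{-2},u]$. Hence Proposition 4 applies with $I^*=[0,u]$ and $\eta=w(u)/2$.

We have $n\eta\sim H^{13}/2$ and $q=H^{12}/n$, so the first two terms in (14) are $O(H^{-1/2})$. The third term is $\varepsilon$. With the substitution $y=n\overline F(t)$, the integral is at most

$$CJ^3H^{-3/2}\int_\varepsilon^\infty y^{-3/2}\,dy\le C\varepsilon.$$

We conclude that

$$d\big(S,N(0,\Sigma_v|_{\mathcal V})\big)\le C\varepsilon, \tag{18}$$

and (i) follows.

(i) ⇒ (ii). The sum in (ii) is an affine function of $M(n,k)$, so its distance to some normal law on the line tends to 0. The sum has no atoms, so this normal law is nondegenerate for large $n$.

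(ii) ⇒ (iii). Suppose that $k\ge\kappa_n+\delta\sqrt{\kappa_n}$ along a subsequence, with $\delta>0$. We work along this subsequence. Since (ii) passes to smaller $k$, we may take $k=\lceil\kappa_n+\delta\sqrt{\kappa_n}\rceil$. Put $t=a_n$ and

$$r_n(x)=K_t(t,x)/K_t(t).$$

The orthonormal polynomials for $\Sigma_t$ have all their zeros in $(0,t)$. Taken with positive leading coefficients, they are positive and nondecreasing on $[t,\infty)$. Hence $r_n$ is nonconstant, and $r_n\ge1$ on $[t,\infty)$. By Proposition 6(iii),

$$n\Sigma_t(r_n)=\frac{nw(t)}{\rho(t)}\le C\delta^{-2}. \tag{19}$$

Let $c_n,s_n$ be as in (ii). With probability tending to $e^{-1}$, no observation exceeds $a_n$. Given this event, $\sum r_n(X_i)$ has bounded variance by (19). The normal limit has no atoms, so $s_n$ must be bounded.

Let $X'$ be an independent copy of $X$. The sum of $n$ independent copies of $(r_n(X)-r_n(X'))/s_n$ converges in law to $N(0,2)$. This array is infinitesimal, as its characteristic functions show. The classical criterion for normal convergence [21, Chapter 4] then requires the largest term to tend to 0 in probability. Since $s_n$ is bounded, we get

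$$nP\big(|r_n(X)-r_n(X')|>\tfrac12\big)\to0.$$

On the other hand $P(r_n(X)\ge1)\ge1/n$, and $P(r_n(X')<\frac12)\to1$ by (19). This is a contradiction. ∎

**Remarks 1.**

1) In the range (iii), estimate (18) gives the rate $\max(k-\kappa_n,\Delta(a_n))^2/\kappa_n$. The normalization uses truncated moments, as in the classical theory of domains of attraction.

2) The equivalence of (i) and (ii) is a Cramér–Wold principle in growing dimension. Asymptotic normality of every linear combination forces convergence of the whole vector in total variation.

## 3.4 Normalization by the mean and the covariance

Let $\gamma(n,k)$ be the normal law with the same mean and covariance as $M(n,k)$. Write

$$d(n,k)=d\big(M(n,k),\gamma(n,k)\big),\qquad \mathcal A(n,k)=\mathcal A\big(M(n,k),\gamma(n,k)\big).$$

**Theorem 8** *Suppose that (T) holds. Let $\nu$ be the number of eigenvalues above $a_n$ in the unitary ensemble of size $k+1$ with weight $f$.*

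*(i) As $n\to\infty$,*

$$\sup_{k\ge1}\Big|\mathcal A(n,k)-\frac{P(\nu=0)^{1/4}}{(E2^{-\nu})^{1/2}}\Big|\to0.$$

*(ii) For any sequence $k=k(n)$, we have $d(n,k)\to0$ if and only if $P(\nu=0)\to1$. Likewise, $d(n,k)\to1$ if and only if $P(\nu=0)\to0$.*

*(iii) If $k\le\kappa_n-\kappa_n^{1/3}\log^3\kappa_n$, then $d(n,k)\to0$. If $k\ge\kappa_n+\kappa_n^{1/3}\log^3\kappa_n$, then $d(n,k)\to1$.*

**Proof.** (i) First let $k(n)$ satisfy Theorem 7(iii), and keep the notation leading to (18). Apply to $\gamma(n,k)$ the affine map that sends $M(n,k)$ to $S$. The resulting normal functional on $\mathcal V$ has mean $\sqrt nE[r(X);X>v]$ and variance $\Sigma_\infty(r)-(Er(X))^2$.

For $r\in\mathcal V$ and $u\le t\le\infty$, the Cauchy–Schwarz inequality gives

$$n\big(E[r(X);X>v]\big)^2\le\varepsilon\,\Sigma_\infty(r),\qquad \big(E[r(X);X\le t]\big)^2\le q\,\Sigma_t(r). \tag{20}$$

The second bound uses $E[r(X);X\le u]=0$. By (8), the image of $\gamma(n,k)$ is within $o(1)$ of $N(0,\Sigma_\infty|_{\mathcal V})$. From (6) and (18) we obtain

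$$\mathcal A(n,k)=\mathcal A\big(N(0,\Sigma_v|_{\mathcal V}),N(0,\Sigma_\infty|_{\mathcal V})\big)+o(1).$$

Extend both normal functionals to $\mathcal P_k$ by giving the constant polynomial 1 an independent $N(0,1)$ value. This does not change the affinity. We have $\Sigma_t(1)=1+O(q)$ for $t\ge u$. By (20) and (8), the two extensions are therefore within $C\sqrt q$ of $N(0,\Sigma_v)$ and $N(0,\Sigma_\infty)$.

Next, (2) and (17) give

$$\log\frac{\det\Sigma_v}{\det\Sigma_{a_n}}\le CJ^2\log\frac v{a_n}\le C\varepsilon\log\frac1\varepsilon\to0.$$

Since $\Sigma_v\ge\Sigma_{a_n}$, the trace of $\Sigma_v-\Sigma_{a_n}$ relative to $\Sigma_{a_n}$ tends to 0. By (8) we may replace $v$ by $a_n$. Thus

$$\mathcal A(n,k)=\mathcal A\big(N(0,\Sigma_{a_n}),N(0,\Sigma_\infty)\big)+o(1). \tag{21}$$

By (11) this is the required formula. The sequence was arbitrary, so the formula holds uniformly for $k\le k_1:=\lceil\kappa_n+\Delta(a_n)\rceil$.

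At $k=k_1$, both affinities in (21) tend to 0 by Propositions 6(iii) and 1(ii). Both are nonincreasing in $k$, because lowering $k$ means passing to marginals. The formula therefore holds uniformly for $k\ge k_1$ as well.

(ii) Combine (i) with (6) and Proposition 1(ii).

(iii) Use (ii), Proposition 6(i) and (iii), and the fact that $d(n,k)$ is nondecreasing in $k$. ∎

# 4 Applications

We say that *$k(n)$ moments are attracted to the normal law* if Theorem 7(i) holds.

## 4.1 Weibull-type and lognormal tails

For $\beta>0$ put

$$c_\beta=\frac{\Gamma(\beta+\frac12)}{2\sqrt\pi\,\Gamma(\beta)}.$$

**Corollary 9** *(i) Suppose that (T) holds and that $\alpha\in RV(\beta)$. If $\beta=0$, then $\kappa_n\sim\alpha(a_n)/2$. If $\beta>0$, then $\kappa_n\sim c_\beta\log n$.*

*(ii) Suppose that $f(x)$ is proportional to $x^{b-1}\exp(-x^\beta)$, with $b,\beta>0$. Then $k$ moments are attracted to the normal law if and only if*

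$$k\le c_\beta\log n+o\big(\sqrt{\log n}\big).$$

*(iii) Suppose that $\log X$ is normal with variance $\sigma^2$. Then $k$ moments are attracted to the normal law if and only if*

$$k\le\sigma^{-1}\sqrt{\tfrac12\log n}+o\big((\log n)^{1/4}\big).$$

**Proof.** (i) By dominated convergence,

$$\frac{\kappa(t)}{\alpha(t)}\to\frac1{2\pi}\int_0^1s^{\beta-1/2}(1-s)^{-1/2}\,ds=\frac{\Gamma(\beta+\frac12)}{2\sqrt\pi\,\Gamma(\beta+1)}.$$

For $\beta>0$, Karamata's theorem and (2) give $\log n\sim Q(a_n)\sim\alpha(a_n)/\beta$.

(ii) Here $\alpha(x)=\beta x^\beta-b$, so (T) holds and $\kappa(t)=c_\beta t^\beta+O(1)$. Also $a_n^\beta=\log n+O(\log\log n)$. Now apply Theorem 7.

(iii) After rescaling $X$ we have $\alpha(x)=\sigma^{-2}\log x$. Then (T) holds, $\kappa(t)=\frac12\sigma^{-2}\log t+O(1)$, and $\log a_n=\sigma\sqrt{2\log n}+o(1)$. Again apply Theorem 7. ∎

**Remark 2.** A single power sum $\sum X_i^k$ passes from normal to stable behaviour near $k=\alpha(a_n)/2$; see [4], [12]. To first order this agrees with $\kappa_n$ when $\beta=0$, so for such heavy tails the top power still decides, as in [19]. When $\beta>0$, joint normality ends earlier, by the factor $\Gamma(\beta+\frac12)/(\sqrt\pi\,\Gamma(\beta+1))<1$.

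## 4.2 Gamma and normal samples

Let $K_s^{\mathrm{Ai}}$ be the operator on $L^2(s,\infty)$ with the Airy kernel

$$\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}.$$

Then $F_2(s)=\det(\mathrm{Id}-K_s^{\mathrm{Ai}})$ is the Tracy–Widom distribution function [26]. Define

$$\Phi(s)=\frac{F_2(s)^{1/4}}{\det(\mathrm{Id}-\frac12K_s^{\mathrm{Ai}})^{1/2}}.$$

We use the soft edge limit of the Laguerre ensemble; see [24, Theorem 1.4] and [11]. Fix $b>0$, and let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of the unitary ensemble of size $N$ with weight $x^{b-1}e^{-x}$. Then any fixed number of the variables

$$\frac{\lambda_i-4N}{2^{4/3}N^{1/3}},\qquad i=1,2,\dots, \tag{22}$$

converge jointly in law to the largest points of the determinantal process with the Airy kernel.

**Theorem 10** *Let $s\in\mathbb R$.*

*(i) Suppose that $X$ has a gamma law. Then $k$ moments are attracted to the normal law if and only if $k\le\frac14\log n+o(\sqrt{\log n})$. Moreover,*

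$$k=\tfrac14\log n-(s+o(1))\big(\tfrac1{16}\log n\big)^{1/3}\quad\text{implies}\quad\mathcal A(n,k)\to\Phi(s).$$

*(ii) Suppose that $X$ has a nondegenerate normal law. Then $k$ moments are attracted to the normal law if and only if $k\le\frac12\log n+o(\sqrt{\log n})$. Moreover,*

$$k=\tfrac12\log n-(s+o(1))\big(\tfrac12\log n\big)^{1/3}\quad\text{implies}\quad\mathcal A(n,k)\to\Phi(s)^2.$$

**Proof.** (i) We may take the scale parameter to be 1. The first assertion is Corollary 9(ii) with $\beta=1$.

For the second, $a_n=\log n+O(\log\log n)$. With $N=k+1$ we therefore have $(a_n-4N)/(2^{4/3}N^{1/3})\to s$. By (22), $\nu$ converges in law to the number of Airy points above $s$. The generating function of that number is $z\mapsto\det(\mathrm{Id}-(1-z)K_s^{\mathrm{Ai}})$. Theorem 8(i) gives the result.

(ii) By affine invariance we may take $X$ standard normal. The even power sums of the $X_i$ are multiples of the power sums of the gamma variables $X_i^2/2$. Necessity of the condition on $k$ thus follows from (i).

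For the other assertions we use the symmetric version of Proposition 4. Even and odd polynomials are orthogonal for every $\Sigma_t$. In the variable $x^2/2$, the even part of $\Sigma_t$ is the Gram form of degree $\lfloor k/2\rfloor$ of the gamma law with shape $\frac12$, truncated at $t^2/2$. After a factor $x$ is removed, the odd part is the corresponding form of degree $\lfloor(k-1)/2\rfloor$ for the shape $\frac32$. With subscripts indicating the shape,

$$\rho(t)=2\rho_{1/2}(t^2/2)+2\rho_{3/2}(t^2/2).$$

The variable $|X|$ satisfies (T). Define $a_n$ and $H\sim2\log n$ from its tail. Suppose that $k\le\frac12\log n+o(\sqrt{\log n})$, and put

$$J=\max\big(k-\tfrac12\log n,\ H^{1/3}\log^3H\big).$$

Define $\varepsilon,u,v$ as in the proof of Theorem 7. On $[u,v]$ we have $t^2/2=\log n+O(\log\log n)$. Proposition 6(ii), applied to the two gamma laws, therefore gives (17).

Proposition 4 applies with $I=I^*=[-u,u]$ and $\eta=w(u)/2$. Apart from this, the derivations of (18) and (21) used only (2) and (17). They remain valid with all truncations taken in $|X|$. Now (18) proves sufficiency.

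The affinity on the right of (21) is the product of the affinities of the even and the odd parts. In the stated window both degrees equal $\frac14\log n-(s+o(1))(\frac1{16}\log n)^{1/3}$. By (11) and (22), each factor tends to $\Phi(s)$. ∎

**Remarks 3.**

1) Gamma and normal samples have two transitions. Normalization by the true covariance breaks down in a window of width $(\log n)^{1/3}$ around the critical order. The moments remain jointly normal, with a smaller covariance, until the excess over the critical order is of size $(\log n)^{1/2}$.

2) The profile $\Phi$ is not special to the gamma law. Let $f(x)$ be proportional to $x^be^{-V(x)}$, where $b>0$ and $V$ is a polynomial such that (T) holds. By [9, Theorem 1.4], the rescaled kernel converges to the Airy kernel with an exponentially decaying error. Theorem 8 then gives the limit $\Phi(s)$ whenever $a_n$ tends to $s$ in the soft edge scaling of [9].

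# 5 Concluding remarks

1) Condition (T) excludes bounded variables, local tail indices that grow faster than every power, and densities that vanish at 0 faster than the lognormal rate allowed in (4). Proposition 4 does not use (T). Sharp results in those cases would need a replacement for Proposition 6.

2) The exponent 6 in Lemmas 2 and 3 has not been optimized. Any fixed power leads to the same theorems, because $n$ is at least exponential in $\kappa_n$.

3) For $k=\kappa_n+s\sqrt{\kappa_n}$ with $s>0$, the proof of Theorem 7 shows that a suitable linear combination of the moments detects individual extreme observations. We have not identified the non-normal limit in this range.
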